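# Learning to Manage Interference: A Sharp Width Threshold at $K^{1+1/e}$ for Neural Power Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully connected neural networks are a popular replacement for iterative power control algorithms. Their first layer usually has far fewer neurons than there are channel coefficients. We determine what this compression costs on the $K$-user interference channel with i.i.d. Rayleigh fading and fixed signal-to-noise ratio, when the input is the matrix of channel magnitudes. For each $0<\beta\le2$, the best expected sum-rate of a network with $K^\beta$ first-layer neurons is $(\rho(\beta)+o(1))\log K$ as $K\to\infty$, where $\rho$ is given by a variational formula. The later layers and the training method are unrestricted.

The function $\rho$ has a plateau with a sharp endpoint. It equals $\min(\beta,1)$ exactly when $\beta\le1+1/e$. Up to this width, no network improves at leading order on a rule that ignores every interference channel. Just beyond it, $\rho(1+1/e+\delta)-1\sim e^2\delta^2/(8(e-1)\log(1/\delta))$. For every $\beta>1+1/e$, an explicit network with five hidden layers and at most $K^\beta$ ReLUs and binary units gains a constant factor over that rule. Networks whose outputs are rounded to on/off powers obtain no such gain at any width.

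## I. Introduction

Sum-rate maximization by power control is NP-hard [2], and local methods such as WMMSE [3] can be too slow to track a fading channel. Sun, Chen, Shi, Hong, Fu and Sidiropoulos [1] proposed training a fully connected deep neural network (DNN) to produce the powers directly from the $K^2$ channel magnitudes. They proved that $T$ iterations of WMMSE can be approximated to error $\epsilon$ with $O(T^2K^2\log\Lambda+TK^2\log(1/\epsilon))$ units, where $\Lambda$ collects the system parameters. Their experiments use much smaller networks, with 200 neurons per hidden layer and outputs rounded to on/off values. On Rayleigh channels these reach about 98%, 92% and 84% of the WMMSE sum-rate for $K=10,20,30$.

Later work improved the training objective [4] and the architecture. In particular, Shen *et al.* [5] compare the generalization bounds of fully connected and graph networks. These results leave a basic question open. How much sum-rate can a network of a given width deliver, if depth, data and training are free?

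There is a natural benchmark. Ebrahimi, Maddah-Ali and Khandani [6] showed that the best on/off allocation in an i.i.d. Rayleigh network has sum-rate $(1+o(1))\log K$. They also showed that activating the users with large direct gains attains this value. That rule needs $K$ neurons and reads no interference channel. A related scheme uses cliques in a random graph to select links with weak mutual interference [7]. On/off control is close to optimal in simulations [8], although it can lose a factor $\Theta(\sqrt K)$ in generalized degrees of freedom on designed channels [9]. We ask how wide a network must be before knowledge of the interference channels improves on this benchmark.

The closest mathematical precedent is the problem of finding cliques or dense subgraphs in a random graph with few edge queries [10], [11]. The constraint $b_i+b_j\le\beta$ below is the one that governs subgraph counts in graphs with a given number of edges [12]. Our setting differs in two ways. A neuron may measure any real linear combination of the entries, a model studied for planted detection problems in [13]. The objective also involves a continuum of power levels. Importance sampling, leverage scores and the truncated second moment method are standard tools that we adapt to this setting.

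**Contributions.** First, we find the exact leading-order sum-rate at every polynomial first-layer width (Theorem 1). Second, we show that the benchmark can be beaten at leading order precisely when the width exponent exceeds $1+1/e$, and we compute how the gain sets in (Theorem 2). Third, we construct a network of constant depth showing that the same threshold holds for the total number of units (Theorem 3). All three results concern i.i.d. Rayleigh fading at fixed signal-to-noise ratio, with $K\to\infty$.

**Notation.** Logarithms are natural, $L=\log K$, and $\beta_c=1+1/e$. A binary unit outputs the truth value of an affine inequality. We write $I(\mu)=\mu-1-\log\mu$. For $\mu\le1$, the mean of $N$ independent unit exponentials is at most $\mu$ with probability at most $e^{-NI(\mu)}$. By Cramér's theorem, this exponent is sharp for fixed $\mu$.

## II. Preliminaries

### A. System Model

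We use the Gaussian interference channel of [1] with unit weights. The coefficients $h_{kj}$ are i.i.d. $\mathcal{CN}(0,1)$, so the gains $g_{kj}=|h_{kj}|^2$ are unit exponentials. The power budget $P>0$ and the noise power $\sigma^2>0$ are fixed. For $p\in[0,P]^K$, the sum-rate is

$$R(p)=\sum_{k=1}^K\log(1+\mathrm{sinr}_k),\qquad \mathrm{sinr}_k=\frac{g_{kk}p_k}{\sigma^2+\sum_{j\ne k}g_{kj}p_j}.$$

### B. Networks of Limited Width

Let $|h|\in\mathbb R^{K^2}$ be the vector of magnitudes. A *policy of width $m$* has the form $p=\pi(A|h|)$, where $A\in\mathbb R^{m\times K^2}$ and $\pi:\mathbb R^m\to[0,P]^K$ is Borel. Let $R^*(K,m)$ be the supremum of $\mathbb E R(p)$ over these policies. Let $R^*_{\rm bin}(K,m)$ be the supremum over those with values in $\{0,P\}^K$.

Every fully connected network with $m$ first-layer neurons is such a policy, whatever its depth and activations. Conversely, the policies in our achievability proof read at most $m$ individual magnitudes, which $m$ ReLUs can copy. One hidden layer of squashing units approximates any Borel function in probability [14, Theorem 2.4], and a ramp is a squashing function made of two ReLUs. By dominated convergence, Theorem 1 below therefore also holds for ReLU networks with clipped outputs, as used in [1].

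## III. The Width–Rate Tradeoff

### A. The Variational Problem

We begin with a heuristic calculation that explains the constant $1/e$.

**Example.** Activate many users with direct gains close to $L$, at a low power that totals $\nu L$. Their sum-rate is about $L$. Now add one user at power 1, chosen from $K^\alpha$ candidates, so that its direct gain is about $\alpha L$. Reselect the weak users so that their gains to and from this user average $\nu<1$. This requires reading about $K^{1+\alpha}$ channels.

The new user earns $\log(1+\alpha/\nu^2)$. The weak users lose $2I(\nu)$ because fewer candidates qualify, and they lose 1 through the added interference. The net change is

$$1+\log(\alpha+\nu^2)-2\nu. \tag{1}$$

Its limit as $\nu\to0$ is positive exactly when $\alpha>1/e$. ∎

To show that no other strategy does better, we allow any number of user types. Type $i$ has $\kappa_iL$ active users, chosen from $K^{b_i}$ candidates, with power $p_i$ and direct gain $a_iL$. The mean gain from type $j$ to type $i$ is $\mu_{ij}$.

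**Definition 1.** A *profile* is a finite family of numbers $\kappa_i,p_i>0$, $a_i,b_i\ge0$ and $\mu_{ij}\in(0,1]$. Its *value* is

$$V=\sum_i\kappa_i\log(1+x_i),\qquad x_i=\frac{a_ip_i}{\sum_j\kappa_j\mu_{ij}p_j}.$$

It is *$\beta$-admissible* if the following conditions hold.

- **(A1)** Each $b_i\le\min(\beta,1)$, and $b_i+b_j\le\beta$ whenever $\mu_{ij}<1$.
- **(A2)** For every set $S$ of types,
$$\sum_{i\in S}\kappa_ia_i+\sum_{i,j\in S}\kappa_i\kappa_jI(\mu_{ij})\le\sum_{i\in S}\kappa_ib_i.$$

Let $\rho(\beta)$ be the supremum of the values of $\beta$-admissible profiles.

Clearly $\rho$ is nondecreasing. Condition (A2) implies $a_i\le b_i$, and types with $a_i=0$ can be deleted without lowering the value. *Scaling by $t$*, which multiplies all $\kappa_i,a_i,b_i$ by $t$, preserves (A2) and multiplies the value by $t$. Finally, for any weights $w_i\ge0$, integrating (A2) over the level sets of $w$ gives

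$$\sum_i\kappa_iw_ia_i+\sum_{i,j}\kappa_i\kappa_j\min(w_i,w_j)I(\mu_{ij})\le\sum_i\kappa_iw_ib_i. \tag{2}$$

### B. The Exact Sum-Rate at Each Width

The upper bound extracts a profile from an arbitrary policy in four steps: **S1)** reduce the number of active users to $K^{o(1)}$; **S2)** show that the first layer is informative about few entries; **S3)** group the active users into types with valid exponents $b_i$; **S4)** verify (A2) by a union bound. All proofs are in the Appendix.

Put $n=\lceil e^{(\log L)^2}\rceil=K^{o(1)}$. For any nonnegative vector $p$, define

$$\xi_k=\frac{\mathrm{sinr}_k}{1+\mathrm{sinr}_k/L^2},\qquad \bar R(p)=\sum_k\log(1+\xi_k).$$

**Lemma 1.** For every policy $p=\pi(A|h|)$ there is a nonnegative Borel function $\tilde p$ of $A|h|$ such that

$$\mathbb E R(p)\le(1+o(1))\,\mathbb E\bar R(\tilde p)+o(L),$$

uniformly over policies. The vector $\tilde p$ has at most $2n^2$ nonzero coordinates. These may exceed $P$, but their ratios are at most $n^2$, and they are all equal if $p$ is binary.

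The Rayleigh density vanishes too abruptly at zero for the perturbation argument in S2, so we first set aside a few small entries. Fix a small $\epsilon>0$, and put $\eta=K^{-\epsilon}$ and $\chi(x)=\max(1-x,0)^3/x$. Independently *mark* each entry $(k,j)$ with probability $1-e^{-\eta\chi(|h_{kj}|)}$.

An entry is marked with overall probability at most $\eta\,\mathbb E|h_{kj}|^{-1}\le2\eta$, and marked gains are less than 1. Given the marked set, all entries are independent, and the unmarked magnitudes have density

$$f(x)=2c\,x\,e^{-x^2-\eta\chi(x)},\qquad1\le c\le2.$$

This law stochastically dominates the Rayleigh law, because $\chi$ is nonincreasing.

Delete the marked columns of $A$, and let $\Pi$ be the orthogonal projector onto the row space of the resulting matrix. Call an unmarked entry $v$ *heavy* if $\Pi_{vv}>\eta^4$, and *light* otherwise. Since $\operatorname{tr}\Pi\le m$, there are at most $mK^{4\epsilon}$ heavy entries.

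**Lemma 2.** Condition on the marked set and the marked values. Let $X$ be the vector of unmarked magnitudes and $X^*$ an independent copy. Let $\mathcal E$ be a set of at most $4n^4$ light entries, chosen as a Borel function of $\Pi X$. For all $K\ge K_0(\epsilon)$ and every Borel set $B$,

$$\Pr[(\Pi X,X_{\mathcal E})\in B]\le2\Pr[(\Pi X,X^*_{\mathcal E})\in B]+K^{-1}.$$

Thus light entries behave like fresh samples even when the network chooses which ones matter.

**Theorem 1.** In the model of Section II, for every $\beta\in(0,2]$,

$$\lim_{K\to\infty}\frac{R^*(K,\lfloor K^\beta\rfloor)}{\log K}=\rho(\beta),\qquad \lim_{K\to\infty}\frac{R^*_{\rm bin}(K,\lfloor K^\beta\rfloor)}{\log K}=\min(\beta,1).$$

Both limits are approached by policies whose first layer only copies selected magnitudes.

**Remark 1.** At leading order, dense first-layer weights offer nothing beyond a choice of which channels to read. Also, a first layer of width $K^{o(1)}$ delivers only $o(\log K)$, a vanishing fraction of the benchmark.

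### C. The Critical Width

The threshold rests on the following elementary inequality.

**Lemma 3.** For $0<u<1$ and $0\le\theta\le1-1/e$, let

$$F(u,\theta)=\frac{1+\theta-u}{u}\log\frac1{1-u},\qquad G(\theta)=1-\theta+\log\frac{1/e+\theta}{1-\theta}.$$

Then $G(\theta)\le e\theta$ and $F(u,\theta)\ge G(\theta)+\theta/30$.

**Theorem 2.** For $0<\beta\le\beta_c$ we have $\rho(\beta)=\min(\beta,1)$. For $\beta_c<\beta\le2$ we have $1<\rho(\beta)\le\beta/\beta_c$. As $\delta\downarrow0$,

$$\rho(\beta_c+\delta)=1+\left(\frac{e^2}{8(e-1)}+o(1)\right)\frac{\delta^2}{\log(1/\delta)}. \tag{3}$$

**Remark 2.** Widening the first layer from $K$ to $K^{1.367}$ neurons therefore adds only $o(\log K)$ to the best sum-rate. By contrast, the largest clique that can be found with $K^\beta$ nonadaptive edge queries has size $(\beta+o(1))\log_2K$ throughout $1\le\beta<2$ [10, Lemma 4], so that problem has no plateau.

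**Remark 3.** The lower bound in (3) needs only two types. For $0<\alpha\le1$, take

$$(\kappa_1,p_1,a_1,b_1)=(\kappa,\,1,\,\alpha-\kappa I(\mu),\,\alpha),\qquad(p_2,a_2,b_2)=(\nu/\kappa_2,\,1-2\kappa I(\nu),\,1),$$

with $\mu_{11}=\mu$, $\mu_{12}=\mu_{21}=\nu$ and $\mu_{22}=1$. If $a_1,a_2\ge0$, this profile is $(1+\alpha)$-admissible. Letting $\kappa_2\to\infty$ gives

$$\rho(1+\alpha)\ge W(\alpha,\kappa,\mu,\nu):=\kappa\log\left(1+\frac{\alpha-\kappa I(\mu)}{\kappa\mu+\nu^2}\right)+\frac{1-2\kappa I(\nu)}{1+\kappa}. \tag{4}$$

For example, $W(1,0.2,0.05,0.2)>1.07$.

## IV. An Explicit Network

Theorem 1 leaves the later layers unrestricted. We now show that crossing the threshold needs no large later layers. Fix $\alpha,\nu\in(0,1)$, $\kappa>0$, $\kappa_2\ge1$ and $0<a<1-2\kappa I(\nu)$. Let $\mathcal U$ be the first $\lfloor K^\alpha\rfloor$ users.

**Power Allocation.** A user $j\in\mathcal U$ is *strong* if $g_{jj}\ge\log(|\mathcal U|/(\kappa L))$. Let $z_j$ indicate this event. Let $\phi$ interpolate $x^2$ linearly on $[0,3\sqrt L]$, with $O(L)$ pieces of length at most $L^{-1/2}$, and let $\phi=9L$ beyond that interval. A user $k\notin\mathcal U$ is *eligible* if

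$$g_{kk}\ge aL,\qquad\sum_{j\in\mathcal U}z_j(\phi(|h_{kj}|)-\nu)\le0,\qquad\sum_{j\in\mathcal U}z_j(\phi(|h_{jk}|)-\nu)\le0.$$

Strong users transmit at power $P$. The first $\lfloor\kappa_2L\rfloor$ eligible users transmit at power $P\nu/\kappa_2$. All others are silent.

**Network Structure.** Five hidden layers suffice, with ReLUs carrying bits forward as needed.

1. Threshold the direct magnitudes, and form the ReLUs that represent each required value of $\phi$.
2. Compute the products $z_j\phi=\mathrm{ReLU}(\phi-9L(1-z_j))$.
3. Evaluate the two sum tests with binary units.
4. Combine the three tests into an eligibility bit $y_k$.
5. Select user $k$ if $\sum_{l\le k}y_l+K(1-y_k)\le\kappa_2L$.

The output layer is linear. The total number of units is $O(K^{1+\alpha}L)$.

**Theorem 3.** In the model of Section II, for every $\beta>1+1/e$ there are constants $\alpha,\nu,\kappa,\kappa_2,a$ and $\gamma>0$ such that, for large $K$, this network has at most $K^\beta$ units and expected sum-rate at least $(1+\gamma)\log K$. Conversely, every feedforward network with input $|h|$ and at most $K^{1+1/e+o(1)}$ units, each applying a Borel activation to an affine form, has expected sum-rate at most $(1+o(1))\log K$.

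## V. Perspectives and Future Work

On large i.i.d. Rayleigh networks, a fully connected DNN needs two things to gain a constant factor over direct-gain thresholding: a width exponent above $1+1/e$, and outputs that are not rounded to on/off powers. Better training cannot replace either one.

These are asymptotic statements, and they do not predict the percentages measured in [1] for $K\le30$. They also do not constrain graph networks that process all $K^2$ channels separately. Three questions remain open.

1. How does the threshold move when the signal-to-noise ratio grows polynomially with $K$?
2. How do the lower-order terms depend on the width along the plateau?
3. Can networks of polynomial total size attain $\rho(\beta)$ for $\beta>\beta_c$?

## Appendix: Proofs

### Proof of Lemma 1

Let $q=\lceil3L/(\log L)^2\rceil$. Consider the event that all gains are at most $5L$ and no $q\times q$ submatrix has all its gains at most $2q/n$. It fails with probability at most

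$$K^{-3}+K^{2q}(2q/n)^{q^2}\le2K^{-3}.$$

Since $R\le(P/\sigma^2)\sum_kg_{kk}$, Cauchy–Schwarz shows that failure contributes $o(1)$ to $\mathbb ER$. We now fix a channel in this event.

Put $\Sigma=\sum_jp_j$ and $\tau=\Sigma/n^2$. The case $\Sigma=0$ is trivial. Keep each $p_j\ge\tau$. Replace each smaller $p_j$, independently, by $\tau$ with probability $p_j/\tau$ and by 0 otherwise. The resulting vector $\tilde p$ has mean $p$, and its nonzero coordinates lie in $[\tau,n^2\tau]$. They are equal if $p$ is binary.

Call $k$ *exceptional* if $D_k:=\sigma^2+\sum_{j\ne k}g_{kj}p_j<\Sigma/n$. Suppose that $Q$ is a set of $q$ exceptional users. Then $\Sigma>n\sigma^2\ge4qP$, and

$$\sum_{j\notin Q}p_j\sum_{k\in Q}g_{kj}\le q\Sigma/n.$$

The users outside $Q$ whose inner sum exceeds $2q/n$ carry power at most $\Sigma/2$. The other users outside $Q$ therefore carry at least $\Sigma/4\ge qP$, so there are at least $q$ of them. This produces a forbidden submatrix. Hence fewer than $q$ users are exceptional, and their total rate is at most $q\log(1+5LP/\sigma^2)=o(L)$.

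The term $\log(1+\xi_k)$ is convex in the interference. By Jensen's inequality, its expectation under $\tilde p$ is at least its expectation when only coordinate $k$ is randomized. If $p_k\ge\tau$, the latter is $(1-o(1))\log(1+\mathrm{sinr}_k)$, because $\mathrm{sinr}_k=O(L)$. If $p_k<\tau$ and $k$ is not exceptional, then $y=g_{kk}\tau/D_k\le5L/n$, and the latter is

$$\frac{p_k}{\tau}\log\left(1+\frac{y}{1+y/L^2}\right)=(1-o(1))\,\mathrm{sinr}_k.$$

Summing over $k$ proves the rate inequality on average over the sampling.

The support of $\tilde p$ has expected size at most $n^2$. It exceeds $2n^2$ with probability at most $e^{-n^2/3}$, and setting $\tilde p=0$ in that case costs $o(1)$. Finally, implement the sampling with uniform variables independent of the channel, and fix them at values that do at least as well as the average. ∎

### Proof of Lemma 2

Let $\psi=(\log f)'=1/x-2x-\eta\chi'$ and $J=[\eta/(10L),3\sqrt L]$. An unmarked magnitude lies outside $J$ with probability $O(K^{-9})$. On the larger interval $[\eta/(20L),6\sqrt L]$,

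$$|\psi|\le\eta^{-1}K^{o(1)},\qquad|\psi'|\le\eta^{-2}K^{o(1)}. \tag{5}$$

The mean of $\psi1_J$ under $f$ is the difference of the endpoint values of $f$, which is $O(K^{-8})$. For a light entry $v$ we have $\sum_{v'}\Pi_{vv'}^2=\Pi_{vv}\le\eta^4$ and $\sum_{v'}|\Pi_{vv'}|\le K$. By Hoeffding's inequality and a union bound, the following event $\mathcal G$ has probability at least $1-K^{-1}$: all coordinates of $X$ and $X^*$ lie in $J$, and

$$|(\Pi\psi(X))_v|\le\eta K^{o(1)}\quad\text{for every light }v. \tag{6}$$

For a fixed $\mathcal E$ we have $\|\Pi_{\mathcal{EE}}\|\le4n^4\eta^4\le1/2$. Let $z$ be the vector supported on $\mathcal E$ with $(\mathrm{Id}-\Pi_{\mathcal{EE}})z_{\mathcal E}=X^*_{\mathcal E}-X_{\mathcal E}$. Define a map $\Phi$ on pairs $(X,X^*)$ by replacing $X$ with $X+(\mathrm{Id}-\Pi)z$ and replacing $X^*_{\mathcal E}$ with $X_{\mathcal E}$.

This map swaps $X_{\mathcal E}$ and $X^*_{\mathcal E}$ and preserves $\Pi X$. A second application uses $-z$, so $\Phi$ is a linear involution and preserves Lebesgue measure. It remains a measure-preserving involution when $\mathcal E$ depends on $\Pi X$, because each set on which $\mathcal E$ is constant is invariant.

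On $\mathcal G$ we have $\|z\|_1\le K^{o(1)}$ and $\|\Pi z\|_2\le\eta^2\|z\|_1$. The perturbed coordinates therefore stay in the interval where (5) holds. Under $\Phi$, the logarithm of the joint density changes by

$$\sum_{v\notin\mathcal E}\log\frac{f(X_v-(\Pi z)_v)}{f(X_v)}=-z^\top\Pi\psi(X)+\sum_{v\in\mathcal E}\psi(X_v)(\Pi z)_v+O(\eta^2K^{o(1)}).$$

By (5) and (6), this is $o(1)$. So the density at each point of $\mathcal G$ is at most twice the density at its image. Changing variables by $\Phi$ proves the claim. ∎

### Proof of Theorem 1: Upper Bound

We use the finiteness of $\rho$, which is proved independently in Theorem 2. Fix a small $\epsilon$ with $1/\epsilon$ an integer, and let $s=\lceil\sqrt L\rceil$. Call an event *likely* if it fails with probability at most $K^{-c}$ for some $c=c(\epsilon)>0$ and all large $K$, uniformly over policies.

**S1.** Take $\tilde p$ from Lemma 1, with support $\mathcal A$. We always have $\bar R(\tilde p)\le2n^2\log(1+L^2)=K^{o(1)}$. It therefore suffices to show that

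$$\bar R(\tilde p)\le(1+O(\epsilon))\rho(\beta)L+o(L) \tag{7}$$

is likely. Constants in $O(\epsilon)$ depend only on $\beta$.

**S2.** The following events are likely.

- **(E1)** Every block with at least $s$ rows and $s$ columns has at most a fraction $\epsilon$ of its entries marked.
- **(E2)** Every gain is at least $K^{-3}$.
- **(E3)** Every light direct gain of a user in $\mathcal A$ is at most $\epsilon L$.
- **(E4)** For all $C,C'\subseteq\mathcal A$ of sizes at least $s$, the sum of $g_{kj}-1$ over the light off-diagonal entries of $C\times C'$ is at least $-\epsilon|C||C'|$.

By averaging, (E1) and (E4) need only be checked on $s\times s$ blocks. Event (E1) fails with probability at most $K^{2s}2^{s^2}(2\eta)^{\epsilon s^2}$, and (E2) with probability at most $1/K$.

Given the marked set and values, $\mathcal A$ is a function of $\Pi X$. By Lemma 2, it suffices to check (E3) and (E4) for fresh samples. Then (E3) fails with probability at most $4n^2K^{-\epsilon}$. Stochastic domination gives $\mathbb Ee^{-\epsilon(g-1)}\le e^{\epsilon^2/2}$, so (E4) fails with probability at most $(2n^2)^{2s}e^{-\epsilon^2s^2/2}\le K^{-\epsilon^2/2+o(1)}$.

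**S3.** Let $N(k)$ be the set of users $j$, possibly equal to $k$, for which $(k,j)$ or $(j,k)$ is heavy. Then $\sum_k|N(k)|\le2K^{\beta+4\epsilon}$. Call $k$ *isolated* if $N(k)$ is empty. Otherwise, let $d_k$ be the least nonnegative multiple of $\epsilon$ with $|N(k)|\le K^{d_k}$.

Let $\beta'$ be the least multiple of $\epsilon$ that is at least $\beta+6\epsilon$. The set $\mathcal D_d=\{k:d_k=d\}$ has at most $K^{\beta'-d}$ elements. A *pool* is either a nonempty $\mathcal D_d$, with exponent $\min(1,\beta'-d)$, or a nonempty $N(k)$, with exponent $d_k$. There are at most $2K$ pools, and they are determined by $A$ and the marked set. A pool of exponent $b$ has at most $K^b$ elements.

Discard the active users with $\xi_k<n^{-2}$, who contribute at most 2 to $\bar R$. Partition the rest into $(\log L)^{O(1)}$ classes, so that $\tilde p_k$ and $\xi_k$ each vary by a factor at most $1+\epsilon$ within a class. We also require each class to consist of isolated users or to lie in one $\mathcal D_d$. In the first case, set $b(C)=0$. In the second, assign to $C$ the pool $\mathcal D_d$ and let $b(C)$ be its exponent.

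Now repeat the following operation while possible. If a class $C$ and a non-isolated user $k$ satisfy

$$d_k<b(C),\qquad|N(k)\cap C|>\epsilon|C|,$$

split off $N(k)\cap C$ as a new class, with pool $N(k)$ and exponent $d_k$.

A class can be split only $O(\epsilon^{-1}\log n)$ times. Each new class has exponent at least $\epsilon$ below that of its parent, so there are at most $1+1/\epsilon$ generations. The process thus ends with $(\log L)^{O_\epsilon(1)}$ classes. Discard those with fewer than $s$ users, which contribute $o(L)$ in total. Denote the remaining classes by $C_i$ and their exponents by $b_i$.

Call $(i,j)$ *blind* if one of the two classes is isolated or if $b_i+b_j>\beta'$. At most a fraction $\epsilon$ of a blind block $C_i\times C_j$ is heavy. This is clear if a class is isolated. Otherwise, each $k\in C_i$ has $d_k\le\beta'-b_i<b_j$, and the stopping rule applies.

Put $\kappa_i=|C_i|/L$. Let $p_i$ be the least power in $C_i$, and let $a_iL$ be the mean direct gain there. Let $\hat\mu_{ij}$ be the sum of the off-diagonal gains in $C_i\times C_j$, divided by $|C_i||C_j|$.

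For blind pairs, (E1) and (E4) give $\hat\mu_{ij}\ge1-4\epsilon$, and we set $\mu_{ij}=1$. For other pairs, obtain $\mu_{ij}$ by rounding $\hat\mu_{ij}/(1-2\epsilon)$ up to an integer power of $1+\epsilon$ and capping at 1. In both cases $\mu_{ij}\le(1+O(\epsilon))\hat\mu_{ij}$.

Average the inequality $g_{kk}\tilde p_k\ge\xi_k\sum_{l\ne k}g_{kl}\tilde p_l$ over $k\in C_i$. This shows that the profile just defined has $x_i\ge(1-O(\epsilon))\max_{k\in C_i}\xi_k$. Its value $V$ therefore satisfies

$$\bar R(\tilde p)\le(1+O(\epsilon))VL+o(L). \tag{8}$$

**S4.** We claim that it is likely that every set $S$ of classes satisfies

$$(1-2\epsilon)\Big[\sum_{i\in S}\sum_{k\in C_i}g_{kk}+\sum_{i,j\in S}|C_i||C_j|I(\mu_{ij})\Big]\le L\sum_{i\in S}|C_i|(b_i+\epsilon). \tag{9}$$

An isolated user has a light or marked direct gain, which is at most $\epsilon L$ by (E3), and all its blocks are blind. So it suffices to consider sets $S$ of non-isolated classes.

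Condition only on a marked set satisfying (E1). Fix candidate disjoint classes $(C_i)_{i\in S}$, with $t$ users in all, together with their pools and values $\mu_{ij}$. If $\mu_{ij}<1$, the unmarked off-diagonal gains in $C_i\times C_j$ must have mean at most $\mu_{ij}$. There are at least $(1-2\epsilon)|C_i||C_j|$ of them, so this has probability at most

$$\exp\big(-(1-2\epsilon)|C_i||C_j|I(\mu_{ij})\big).$$

Each direct gain, marked or not, satisfies $\mathbb Ee^{(1-2\epsilon)g_{kk}}\le1/\epsilon$. By independence and Markov's inequality, the probability that all the block conditions hold and (9) fails is at most

$$(K^{-\epsilon}/\epsilon)^t\prod_{i\in S}K^{-b_i|C_i|}.$$

Given the pools and sizes, there are at most $\prod_iK^{b_i|C_i|}$ choices of classes. By (E2), each $\mu_{ij}$ has $O_\epsilon(L)$ possible values. Since $|S|\le(\log L)^{O_\epsilon(1)}$, there are at most $K^{2|S|}$ choices of pools, sizes and values. As $t\ge s|S|$, the total failure probability is at most

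$$\sum_{l\ge1}\big[K^2(K^{-\epsilon}/\epsilon)^s\big]^l\le1/K.$$

This proves the claim.

Dividing (9) by $L^2$ gives (A2) with $b_i$ replaced by $(b_i+\epsilon)/(1-2\epsilon)$. These exponents satisfy (A1) up to an additive $O(\epsilon)$. Scaling by $1-O(\epsilon)$ makes the profile $\beta$-admissible, so (8) implies (7). Letting $K\to\infty$ and then $\epsilon\to0$ gives the upper bound $\rho(\beta)$.

For a binary policy, all the $p_i$ are equal, so $a_i=x_i\sum_j\kappa_j\mu_{ij}$. Minimization over $\mu$ shows that

$$\lambda\mu+I(\mu)\ge\log(1+\lambda)\qquad(\lambda\ge0). \tag{10}$$

For an admissible profile with equal powers, (10) and (A2) for the set of all types give $V\sum_j\kappa_j\le\sum_i\kappa_ib_i$. Hence $V\le\min(\beta,1)$, and this bound replaces $\rho(\beta)$ in (7). ∎

### Proof of Theorem 1: Achievability

Fix a $\beta$-admissible profile with all $a_i>0$, and normalize its powers so that $\max_ip_i=P$. Fix $0<t<t'<1$. Create $\lfloor t\kappa_iL\rfloor$ *slots* of type $i$, each inheriting the parameters of its type. Give each slot $u$ its own set of $N_u=\lfloor K^{b_u}/L^2\rfloor$ candidate users. These sets can be chosen disjoint.

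The policy reads the direct magnitudes of all candidates. For distinct slots with $\mu_{uv}<1$, it also reads all magnitudes from candidates of $v$ to candidates of $u$. By (A1), it reads $O(K^\beta/L)$ entries.

A *selection* chooses one candidate for each slot. For a given selection and a set $S$ of slots, define

$$\Lambda_S=\prod_{u\in S}K^{ta_u}1\{g_{uu}\ge ta_uL\}\prod_{\substack{u,v\in S\\u\ne v}}\mu_{uv}^{-1}e^{-(1/\mu_{uv}-1)g_{uv}}.$$

The factors are independent and have mean 1. The product $\Lambda$ over all slots is the likelihood ratio of a law $\mathbb Q$ under which $g_{uu}\ge ta_uL$ and $g_{uv}$ is exponential with mean $\mu_{uv}$.

Write $b(S)=\sum_{u\in S}b_u$. Call the selection *good* if:

- $g_{uu}\ge ta_uL$ for every slot;
- the mean cross gain in each type block with $\mu_{ij}<1$ is at most $\mu_{ij}/t$;
- $\Lambda_S\le K^{t'b(S)}$ for every $S$.

Goodness depends only on entries that the policy reads.

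Under $\mathbb Q$, the first condition always holds and the second holds with probability tending to 1. For the third, suppose that $S$ contains $w_it\kappa_iL$ slots of type $i$, where $0\le w_i\le1$. Since $w_iw_j\le\min(w_i,w_j)$, inequality (2) gives

$$\mathbb E_{\mathbb Q}\log\Lambda_S\le t^2L^2\Big[\sum_i\kappa_iw_ia_i+\sum_{i,j}\kappa_i\kappa_jw_iw_jI(\mu_{ij})\Big]\le tL\,b(S).$$

The random part of $\log\Lambda_S$ is a sum of $O(|S|L)$ independent exponentials with bounded coefficients. By Bernstein's inequality, $\log\Lambda_S>t'L\,b(S)$ has $\mathbb Q$-probability at most $K^{-c|S|}$ for a fixed $c>0$. There are $O(L)$ slots, so a union bound gives $\mathbb Q(\text{good})\to1$.

Let $Z$ be the average of $\Lambda1_{\rm good}$ over all selections. Then $\mathbb EZ=\mathbb Q(\text{good})\to1$. Suppose that two selections agree exactly on $S$. Drop the second indicator and integrate out the factors belonging only to the second selection. This bounds their joint moment by $\mathbb E[\Lambda1_{\rm good}\Lambda_S]\le K^{t'b(S)}$. Therefore

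$$\mathbb EZ^2\le\prod_u\big(1+K^{t'b_u}/N_u\big)\to1.$$

By Cauchy–Schwarz, a good selection exists with probability tending to 1.

The policy activates the first good selection at the powers $p_i$, and is silent if there is none. Unread gains have conditional mean 1. The conditional expected interference, averaged over receivers of type $i$, is thus at most $L\sum_j\kappa_j\mu_{ij}p_j$. Jensen's inequality gives expected sum-rate at least

$$(1-o(1))L\sum_it\kappa_i\log(1+tx_i)\ge(t^2-o(1))VL.$$

Let $t\uparrow1$ and take the supremum over profiles.

For binary outputs, use one type with $a=b=\min(\beta,1)$ and $\mu=1$. Its value $\kappa\log(1+a/\kappa)$ tends to $\min(\beta,1)$ as $\kappa\to\infty$. This recovers the direct-gain benchmark of [6]. ∎

### Proof of Lemma 3

We have $G(0)=0$, $G(1-1/e)=1+1/e$ and

$$G'(\theta)=\frac1{1/e+\theta}+\frac1{1-\theta}-1.$$

This derivative is convex, equals $e$ at both endpoints, and is at least $4/\beta_c-1>3/2$. Integrating from the two endpoints gives

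$$G(\theta)\le e\theta,\qquad G(\theta)\le\frac5{2e}-\frac12+\frac32\theta<0.42+\frac32\theta.$$

Expanding the logarithm gives

$$F(u,\theta)=1+\theta+\sum_{k\ge1}\frac{k\theta-1}{k(k+1)}u^k.$$

For $\theta\ge1/3$, the term $k=1$ is at least $-(1-\theta)/2$, the term $k=2$ is at least $-1/18$, and the rest are nonnegative. Thus $F\ge4/9+3\theta/2$, and $F-G>0.024>\theta/30$.

The function $F$ is affine in $\theta$, with $F(u,0)\ge0$ and $F(u,1/3)\ge17/18$. For $\theta\le1/3$ it follows that $F-G\ge(17/6-e)\theta\ge\theta/30$. ∎

### Proof of Theorem 2

Consider a $(\beta_c+\delta)$-admissible profile, where $\delta\ge0$. We may assume that all $a_i>0$. We may also assume that all $b_i\ge1/e$, since raising an exponent to $1/e$ preserves admissibility. Put

$$r_i=\log(1+x_i),\qquad u_i=1-e^{-r_i},\qquad w_i=u_i/b_i,\qquad U=\sum_i\kappa_iu_i,$$

and define

$$T_{ij}=w_ix_i\mu_{ij}\frac{p_j}{p_i}+\min(w_i,w_j)I(\mu_{ij}),\qquad\Delta_{ij}=\frac{T_{ij}+T_{ji}}{u_iu_j}-\frac{r_i}{u_i}-\frac{r_j}{u_j}.$$

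Inequality (2) says that $\sum_{i,j}\kappa_i\kappa_jT_{ij}\le U$. Equivalently,

$$2(V-1)U\le-\sum_{i,j}\kappa_i\kappa_ju_iu_j\Delta_{ij}. \tag{11}$$

*Bounds for one pair.* If $\mu_{ij}=\mu_{ji}=1$, then

$$T_{ij}+T_{ji}\ge2\sqrt{u_ix_iu_jx_j}\ge2r_ir_j\ge r_iu_j+r_ju_i,$$

because $\sqrt{u_ix_i}=2\sinh(r_i/2)\ge r_i\ge u_i$. Hence $\Delta_{ij}\ge0$ for such pairs.

For an arbitrary pair, label the types so that $w_j\le w_i$. By (10),

$$T_{ij}+T_{ji}\ge w_j\log\Big[\Big(1+\frac{w_ix_ip_j}{w_jp_i}\Big)\Big(1+\frac{x_jp_i}{p_j}\Big)\Big]\ge2w_j\log(1+\zeta),$$

where $\zeta^2=w_ix_ix_j/w_j=(b_j/b_i)u_i^2e^{r_i+r_j}$. Therefore

$$\Delta_{ij}\ge\frac{2\log(1+\zeta)}{u_ib_j}-\frac{r_i}{u_i}-\frac{r_j}{u_j}. \tag{12}$$

Concavity of the logarithm gives $\log(1+\zeta)\ge(1-u_i)r_i+u_i\log(\zeta/u_i)$. Also $r_j/u_j\le r_j+1$. With $\theta=1-b_j$, we obtain

$$b_j\Delta_{ij}\ge F(u_i,\theta)+\theta r_j-b_j-\log(b_i/b_j). \tag{13}$$

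If $\mu_{ij}<1$ or $\mu_{ji}<1$, then (A1) gives $b_i\le1/e+\theta+\delta$. Lemma 3 now yields

$$b_j\Delta_{ij}\ge F(u_i,\theta)-G(\theta)-e\delta\ge\theta/30-e\delta. \tag{14}$$

*The plateau.* For $\delta=0$, every $\Delta_{ij}$ is nonnegative, and (11) gives $\rho(\beta_c)\le1$. For $\beta\le1$, scaling by $1/\beta$ gives $\rho(\beta)\le\beta$. For $\beta\ge\beta_c$, scaling by $\beta_c/\beta$ gives $\rho(\beta)\le\beta/\beta_c$. The one-type profile gives $\rho(\beta)\ge\min(\beta,1)$. By monotonicity, it remains only to prove (3).

*The upper bound in (3).* Let $\delta\downarrow0$ and $\ell=\log(1/\delta)$. All estimates below are uniform over profiles. Suppose that $\Delta_{ij}<0$ and $w_j\le w_i$. By (14), $\theta=O(\delta)$. Hence

$$b_j=1-O(\delta),\qquad b_i=1/e+O(\delta),\qquad\Delta_{ij}\ge-(e+o(1))\delta.$$

Also $1-u_i\le F(u_i,\theta)\le e\theta+e\delta=O(\delta)$. Substituting $\log(1+\zeta)=\log\zeta+\log(1+1/\zeta)$ into (12) gives

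$$0>\Delta_{ij}\ge\Big(1-\frac{r_j}{e^{r_j}-1}\Big)+2\log(1+1/\zeta)-O(\delta).$$

The first two terms are nonnegative. Thus $r_j=O(1)$ and $1/\zeta=O(\delta)$, which imply $r_i\ge2\ell-O(1)$.

Let $\mathcal C$ be the set of types $i$ that arise in this way, and put $U_{\mathcal C}=\sum_{i\in\mathcal C}\kappa_iu_i$. Every pair with negative $\Delta_{ij}$ meets $\mathcal C$. If both types lie in $\mathcal C$, then (13) and $F(u_i,\theta)\ge\theta r_i$ give

$$\Delta_{ij}\ge(1/b_j-1)(r_i+r_j)-O(1)\ge(4(e-1)-o(1))\ell.$$

Inserting these bounds into (11) and maximizing over $U_{\mathcal C}$, we get

$$2(V-1)U\le(2e+o(1))\delta\,U_{\mathcal C}U-(4(e-1)-o(1))\ell\,U_{\mathcal C}^2\le(1+o(1))\frac{e^2\delta^2U^2}{4(e-1)\ell}.$$

Since $U\le V\le1+\delta/\beta_c$, this is the required upper bound.

*The lower bound in (3).* In (4), take

$$\alpha=1/e+\delta,\qquad\nu=\delta/\ell,\qquad\mu=\nu^2,\qquad\kappa=\frac{e\delta}{4(e-1)\ell}.$$

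Then $I(\nu)\sim\ell$ and $I(\mu)\sim2\ell$, while $\kappa$ and $\nu$ are $o(\delta)$. The first term of $W$ is at least

$$\kappa\big[2\log(1/\nu)-1+e\delta-2e\kappa\ell-o(\delta)\big].$$

The second is at least

$$(1-2\kappa I(\nu))(1-\kappa)=1-\kappa\big[2\log(1/\nu)-1-2\kappa\ell+o(\delta)\big].$$

Their sum is

$$1+\kappa\big[e\delta-2(e-1)\kappa\ell-o(\delta)\big]=1+(1-o(1))\frac{e^2\delta^2}{8(e-1)\ell}.$$

This proves (3). ∎

### Proof of Theorem 3

Choose $1/e<\alpha<\min(\beta-1,1)$, so that the network has at most $K^\beta$ units for large $K$. At $\kappa=0$, the function $W(\alpha,\kappa,1,\nu)$ equals 1, and its derivative in $\kappa$ is the expression (1). We may therefore fix a small $\nu$, and then a small $\kappa$, with $W(\alpha,\kappa,1,\nu)>1$ and $2\kappa I(\nu)<1$.

The number of strong users is binomial with mean $\kappa L$, so it is $(\kappa+o(1))L$ with probability tending to 1. Their direct gains are at least $(\alpha-o(1))L$.

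Given the strong users, the eligibility events are independent. Since $\phi(x)\le x^2+1/L$, Cramér's theorem shows that each has probability at least $K^{-a-2\kappa I(\nu)-o(1)}$. As $a+2\kappa I(\nu)<1$, at least $\kappa_2L$ users are eligible with probability tending to 1. With probability tending to 1, all magnitudes that the network reads are also at most $3\sqrt L$, where $\phi(x)\ge x^2$.

Condition on the entries that are read, and assume these events. The cross gains among strong users and among selected weak users are unread, so they have conditional mean 1. The expected interference, averaged over strong receivers, is at most $(\kappa+\nu^2+o(1))PL$. At a weak receiver it is at most $(\nu(\kappa+1)+o(1))PL$. Jensen's inequality gives

$$\liminf_{K\to\infty}\frac{\mathbb ER}{L}\ge\kappa\log\Big(1+\frac{\alpha}{\kappa+\nu^2}\Big)+\kappa_2\log\Big(1+\frac{a}{\kappa_2(1+\kappa)}\Big).$$

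The right side tends to $W(\alpha,\kappa,1,\nu)>1$ as $a\uparrow1-2\kappa I(\nu)$ and $\kappa_2\to\infty$. Fixing suitable $a$ and $\kappa_2$ proves the first claim.

For the converse, each unit, including each output, depends directly on the input through at most one linear form. A network with at most $K^{\beta_c+o(1)}$ units is therefore a policy of width at most $K^{\beta_c+\delta}$, for every fixed $\delta>0$ and large $K$. Apply Theorems 1 and 2 and let $\delta\downarrow0$. ∎
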